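\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{List-Decodable Sparse Estimation and Robust Covariance Estimation\\ via Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several outlier-robust estimation tasks can be solved by finding \emph{any} stationary point of a suitable objective. Existing results of this kind require that the inliers form a majority and that a bound on their covariance is known. We remove each of these restrictions.

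First, we give a continuously differentiable objective whose approximate stationary points all solve list-decodable mean estimation, where only an $\alpha$-fraction of the samples are inliers. For a $k$-sparse mean in $\R^d$, we obtain $O(1/\alpha)$ candidates and the optimal error $O(1/\sqrt{\alpha})$ from $O(k^2\log d/\alpha)$ samples. To our knowledge, no polynomial-time algorithm of any kind had this guarantee.

Second, we give an affine-invariant objective whose stationary points are all global minima, and all estimate an arbitrary Gaussian covariance to relative Frobenius error $O(\eps\log(1/\eps))$ under $\eps$-corruption. It also solves robust linear regression with unknown covariance, and the construction extends to all certifiably hypercontractive distributions. For both main objectives, a gradient method finds a good solution in polynomially many iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

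Efficient estimators that tolerate a constant fraction of outliers in high dimensions were first given in~\cite{DKK16,LRV16}. The theory was soon extended to datasets in which most points are outliers~\cite{CSV17}. We work with both of the standard models.

\begin{definition}[Strong Contamination]
A set of $n$ points is an \emph{$\eps$-corrupted} version of a set $G^\star$ if it is obtained by replacing at most $\eps n$ points of $G^\star$. The replacements may depend on $G^\star$.
\end{definition}

\begin{definition}[List-Decodable Model]
A set of $n$ points is an \emph{$\alpha$-pure} sample from $D$ if it consists of $\alpha n$ independent draws from $D$ and $(1-\alpha)n$ arbitrary points, which may depend on these draws.
\end{definition}

When $\alpha\le 1/2$, the outliers can imitate $1/\alpha-1$ other distributions. The goal is then to output $O(1/\alpha)$ candidates, one of which is accurate.

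Most algorithms in these models are purpose-built filters or large semidefinite programs. Cheng, Diakonikolas, Ge, and Soltanolkotabi~\cite{CDGS20} and Zhu, Jiao, and Steinhardt~\cite{ZJS20} showed that neither is needed for robust mean estimation. If one reweights the samples to minimize the spectral norm of their covariance, then every stationary point is a good solution. Cheng, Diakonikolas, Ge, Gupta, Kane, and Soltanolkotabi~\cite{CDG22} proved such landscape results for sparse mean estimation and spiked sparse PCA. Their paper is our starting point.

These works raise the question of whether benign landscapes are a general feature of robust statistics. There were reasons for doubt. For linear regression, the analogous objective has arbitrarily bad stationary points even as $\eps\to0$. For this reason,~\cite{ZJS20} handle regression and covariance estimation with update directions that are not the gradient of their objective. List-decodable estimation contains the problem of learning mixtures, where the likelihood has bad local maxima even without outliers~\cite{JZB16}.

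\subsection{Our Results and Contributions}

We show that list-decodable mean estimation, covariance estimation, and linear regression all have formulations without bad stationary points. The objectives are spectral functions of weighted moment matrices, and their gradients come from eigendecompositions.

\begin{theorem}[List-Decodable Sparse Mean Estimation]\label{thm:intro-list}
Let $0<\alpha\le1/2$. Let $D$ be a distribution on $\R^d$ with $k$-sparse mean $\mu$ and unknown covariance $\Sigma\preceq I$, whose centered coordinates are $O(1)$-subgaussian. Consider an $\alpha$-pure sample from $D$ of size $n\ge Ck^2\log d/\alpha$, for a large universal constant $C$. With probability at least $0.99$, Algorithm~\ref{alg:list} maps \emph{every} $\frac18$-stationary point of the objective~\eqref{eq:F} to a list of at most $4/(3\alpha)$ vectors, one of which satisfies
\[
\norm{\hat\mu-\mu}_2=O(1/\sqrt\alpha).
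\]
A gradient method finds such a point in $O((n+d^2/k^2+\Lambda)\Lambda)$ iterations, where $\Lambda=1+\log(1+\norm{\hat\Sigma}_2)$ and $\hat\Sigma$ is the empirical covariance of the input.
\end{theorem}

The error is information-theoretically optimal for $k\ge1/\alpha$ (Remark~\ref{rem:optimal}). The factor $k^2$ is believed to be necessary for efficient algorithms, even when $\alpha$ is a constant~\cite{DKS17,BB20}.

The underlying structural result, Theorem~\ref{thm:list}, is deterministic and more general. It allows any compact convex family of inlier covariances, so it covers the non-sparse problem too. It gives error $O(\sqrt\eps)$ when only an $\eps$-fraction of the points are outliers. Moreover, one stationary point works for all good subsets at once, so it locates every component of weight at least $\alpha$ in a contaminated mixture.

\begin{theorem}[Robust Covariance Estimation and Regression]\label{thm:intro-cov}
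Let $0<\eps<\eps_0$ for a universal constant $\eps_0$. Let $(X_i)_{i=1}^n$ be an $\eps$-corrupted set of $n=\tilde\Omega(d^2/\eps^2)$ samples from $\NN(0,\Sigma)$, where $\Sigma\succ0$ is arbitrary. With probability at least $0.99$, \emph{every} stationary point $w$ of the objective~\eqref{eq:f} is a global minimum, and $M_w=\sum_iw_iX_iX_i^\top$ satisfies
\[
\norm{\Sigma^{-1/2}M_w\Sigma^{-1/2}-I}_F=O(\eps\log(1/\eps)).
\]
In particular, suppose that the clean samples are pairs $(x,y)$ with $x\sim\NN(0,\Sigma_x)$ and $y=\theta^\top x+\NN(0,\sigma^2)$, $\sigma>0$. Then least squares with weights $w$ returns $\hat\theta$ with $\norm{\Sigma_x^{1/2}(\hat\theta-\theta)}_2=O(\sigma\eps\log(1/\eps))$.

A gradient method attains these guarantees in $\mathrm{poly}(n)\cdot\log(2+\max_iX_i^\top\Sigma^{-1}X_i)$ iterations.
\end{theorem}

The error rates in Theorem~\ref{thm:intro-cov} match those of filtering algorithms~\cite{DKK16,DKS19}, and the covariance rate is the best possible for efficient statistical query algorithms~\cite{DKS17}. What is new is the landscape. It requires no warm start and no bound on the scale or condition number of $\Sigma$. Appendix~\ref{apx:hyper} gives a corresponding landscape result for every certifiably hypercontractive distribution, with the spectral error achieved by the sum-of-squares estimator of~\cite{KSS18}.

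\paragraph{Prior Work.}
List-decodable mean estimation was introduced in~\cite{CSV17}, and error $O(1/\sqrt\alpha)$ is known without sparsity. The closest algorithm to ours is that of~\cite{DKK21}. It filters until only $O(1/\alpha)$ eigenvalues of the covariance are large, and then projects samples onto the top eigenspace. Our rounding is a smooth version of their projection step. Their analysis maintains an invariant along the run of the filter, which is not available at an arbitrary stationary point.

For sparse means,~\cite{DKK22} obtain error $(1/\alpha)^{O(1/t)}$ from $(k\log d)^{O(t)}/\alpha$ samples when $t$ moments are certifiably bounded, and~\cite{ZS22} treat identity-covariance Gaussians. These methods can exploit higher moments, which ours does not. To our knowledge, neither gives the optimal error under a covariance bound with $O(k^2\log d/\alpha)$ samples. See~\cite{IP26} for recent fast algorithms in the case of an inlier majority.

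Several of our ingredients have classical ancestors. Weights of the form $1/(1+\text{quadratic score})$ arise from log-determinant objectives in the Student-$t$ likelihood~\cite{KT91}, and related potentials appear in robust subspace recovery~\cite{HM13}. Our denoising map is a positive-part shrinkage rule in the style of~\cite{EM72}. Shrinking an upper bound on the covariance in stages is a known algorithmic device~\cite{CDGW19}. Our second objective turns this idea into a single function of the weights.

\subsection{Overview of Our Approach}\label{sec:overview}

The proof in~\cite{CDG22} moves a bad weight vector $w$ toward $w^\star$, the uniform distribution on the inliers, and shows that the objective decreases. This argument fails in both of our settings.

\paragraph{A majority of outliers.}
If $w$ ranges over fractional sets of $\alpha n$ points, then a tight cluster of outliers minimizes the variance. We must therefore force $w$ to retain \emph{every} plausible cluster. We do this with the barrier $-\sum_i\log w_i$, and we charge large eigenvalues of the covariance only logarithmically.

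At a stationary point, $w_i=1/(1+\tau_i)$ for a quadratic score $\tau_i$. The weight lost by a cluster has two parts, one due to its location and one due to its spread. The location is a rank-one term. Under a logarithmic charge, it costs a bounded amount no matter how far away the cluster is. To control the spread, we measure eigenvalues relative to a matrix variable $N$. Stationarity in $N$ implies that no admissible covariance is much larger than $N$ on the top eigenspace. This is what lets us exploit sparsity without searching for sparse eigenvectors.

\paragraph{Unknown covariance.}
The natural affine-invariant objective is the kurtosis of the reweighted sample. It has bad local minima already in one dimension. Place all outliers at a point $L$, and let $\beta\le\beta_0=\eps/(1-\eps)$ be their total weight. As $L\to\infty$, the ratio $\E_w[X^4]/\E_w[X^2]^2$ tends to $1/\beta$ uniformly on the region $\beta\ge\beta_0/2$. For large $L$, its minimizer on that region thus has $\beta>\beta_0/2$. This is a local minimum with second moment at least $\beta_0L^2/2$.

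However, such points have kurtosis of order $1/\eps$. We add a ridge to the whitening matrix, just large enough to bring the kurtosis down to a level slightly above the Gaussian value. \emph{The size of this ridge is our objective.} Its gradient is a positive multiple of the gradient of the regularized kurtosis at that level. We show that there, for a ridge of any size, $w^\star-w$ is a descent direction.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} states our conditions on the inliers. Sections~\ref{sec:list} and~\ref{sec:cov} prove the two landscape results. Appendices~\ref{apx:list} and~\ref{apx:cov} contain the deferred proofs, Appendix~\ref{apx:opt} analyzes the gradient methods, and Appendix~\ref{apx:hyper} treats higher moments.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm{A}_2$ and $\norm{A}_F$ for the spectral and Frobenius norms, $\norm{A}_{S_q}$ for the Schatten $q$-norm, and $A\bullet B=\tr(A^\top B)$. Distances between matrices are in Frobenius norm. Let $x_+=\max(x,0)$. For a set $V$ of unit vectors, define the seminorm $\norm{x}_V=\sup_{v\in V}|v^\top x|$. If $V$ consists of the $k$-sparse unit vectors, this is $\norm{x}_{2,k}$, the $\ell_2$-norm of the $k$ largest entries of $x$. For $G\subseteq[n]$, we use $\E_G$ for the average over $i\in G$, and $\mu_G,\Sigma_G$ for the empirical mean and covariance of $(X_i)_{i\in G}$. We assume that $\alpha n$ and $\eps n$ are positive integers.

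\paragraph{Sample Reweighting Framework.}
In the list-decodable model, we use unnormalized weights $w\in(0,1]^n$ and set
\[
\mu_w=\frac{\sum_iw_iX_i}{\sum_iw_i},\qquad \Sigma_w=\frac1n\sum_iw_i(X_i-\mu_w)(X_i-\mu_w)^\top .
\]
Replacing $\mu_w$ by another center can only increase $\Sigma_w$ in the PSD order.

Under strong contamination, we use the set $\Delta_{n,\eps}$ of probability vectors with entries at most $\frac1{(1-\eps)n}$. We write $M_w=\sum_iw_iX_iX_i^\top$. For a symmetric matrix $P$, we write $\Var_w(P)$ for the variance of $X_i^\top PX_i$ when $i\sim w$. The vector $w^\star\in\Delta_{n,\eps}$ is uniform on $(1-\eps)n$ uncorrupted points. For probability vectors $u,u'$ and $\eta\in[0,1]$, the law of total variance gives
\begin{equation}\label{eq:mix}
\Var_{(1-\eta)u+\eta u'}(P)=(1-\eta)\Var_u(P)+\eta\Var_{u'}(P)+\eta(1-\eta)\big(P\bullet(M_u-M_{u'})\big)^2 .
\end{equation}

\paragraph{Deterministic Stability Conditions.}
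Our structural results use only the following properties of the inliers.

\begin{definition}[Stability for List Decoding]\label{def:stab-list}
Let $\KK$ be a compact convex set of symmetric matrices. A set $G\subseteq[n]$ is \emph{$(\alpha,\KK)$-stable} if $|G|\ge\alpha n$ and some $N^\star\in\KK$ satisfies $N^\star\succeq I$ and $N^\star\succeq8\Sigma_G$.
\end{definition}

For the non-sparse problem, take $\KK=\{8I\}$, so that the condition reads $\Sigma_G\preceq I$. For the sparse problem, we take the box
\[
\KK_k=\{9I+E:\ E=E^\top,\ |E_{ij}|\le8/k\text{ for all }i,j\}.
\]
Every $N\in\KK_k$ satisfies $v^\top Nv\le17$ for all $k$-sparse unit vectors $v$.

\begin{definition}[Stability for Covariance]\label{def:stab-cov}
Let $\Sigma\succ0$ and $|P|_\Sigma=\norm{\Sigma^{1/2}P\Sigma^{1/2}}_F$. A set $G^\star$ of $n$ points is \emph{$(\eps,\delta)$-stable} w.r.t.\ $\Sigma$ if, for all weights $u\in\Delta_{n,2\eps}$ on $G^\star$ and all symmetric $P$,
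\[
|P\bullet(M_u-\Sigma)|\le\delta|P|_\Sigma\qquad\text{and}\qquad\big|\Var_u(P)-2|P|_\Sigma^2\big|\le(\delta^2/\eps)|P|_\Sigma^2 .
\]
\end{definition}

\paragraph{First-Order Stationary Points.}
A point of a convex domain is \emph{stationary} if no feasible direction has a negative one-sided derivative. Definition~\ref{def:approx} gives the approximate version that we use for list decoding.

\section{List-Decodable Sparse Mean Estimation}\label{sec:list}

Fix $\alpha\in(0,1]$ and let $\lambda=\alpha/8$. Let $\phi(s)=\log s+1/s-1$ for $s\ge1$, and $\phi(s)=0$ for $s\le1$. This function is nonnegative, nondecreasing, and continuously differentiable. Let $g(N)=\frac12\dist(N,\KK)^2$, which is convex and has a $1$-Lipschitz gradient. For $\KK=\KK_k$, this gradient is an entrywise soft-thresholding of $N-9I$. We minimize
\begin{equation}\label{eq:F}
F(w,N)=\frac1n\sum_{i=1}^n(w_i-\log w_i)+\lambda\tr\phi\big(N^{-1/2}\Sigma_wN^{-1/2}\big)+g(N)
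\end{equation}
over $w\in(0,1]^n$ and $N\succeq I$. At a point $(w,N)$, define
\[
Y_i=N^{-1/2}(X_i-\mu_w),\quad Q=\frac1n\sum_iw_iY_iY_i^\top,\quad A=\phi'(Q),\quad B=QA,\quad \tau_i=\lambda Y_i^\top AY_i .
\]
On an eigenvector of $Q$ with eigenvalue $s>1$, the matrices $A$ and $B$ have eigenvalues $(s-1)/s^2$ and $1-1/s$. Both vanish when $s\le1$. Therefore,
\begin{equation}\label{eq:AB}
0\preceq A\preceq B\preceq I,\qquad A^{1/2}QA^{1/2}\preceq I,\qquad (I-B)Q(I-B)\preceq I .
\end{equation}

\begin{lemma}\label{lem:grad}
The function $F$ is continuously differentiable, and
\[
r_i:=nw_i\frac{\partial F}{\partial w_i}=w_i(1+\tau_i)-1,\qquad \nabla_NF=-\lambda N^{-1/2}BN^{-1/2}+\nabla g(N).
\]
\end{lemma}

\begin{definition}\label{def:approx}
The point $(w,N)$ is \emph{$\gamma$-stationary} if $\frac1n\sum_ir_i^2\le\gamma^2\alpha$, and $\nabla_NF\bullet(N'-N)\ge-\gamma$ for all $N'\in\KK$ with $N'\succeq I$.
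\end{definition}

Every exact stationary point is $0$-stationary. Indeed, $r_i=0$ when $w_i<1$. When $w_i=1$, stationarity gives $r_i\le0$, while $r_i=\tau_i\ge0$.

Our structural result says that shrinking the samples by $B$ moves every stable set close to its own mean.

\begin{theorem}\label{thm:list}
Let $X_1,\dots,X_n\in\R^d$ be arbitrary. Let $(w,N)$ be a $\gamma$-stationary point of $F$ with $\gamma\le1/8$, and let $Z_i=\mu_w+N^{1/2}BY_i$. Let $V$ be a nonempty set of unit vectors and $\sigma^2=\sup_{v\in V,\,N'\in\KK}v^\top N'v$. Then every $(\alpha,\KK)$-stable set $G$ satisfies
\[
\E_G\norm{Z_i-\mu_G}_V^2\le128\,\sigma^2\cdot\frac{1-|G|/n+\gamma}{\alpha}.
\]
\end{theorem}

Algorithm~\ref{alg:list} extracts a short list from the points $Z_i$.

\begin{algorithm}[h]
\caption{List-decodable sparse mean estimation.}\label{alg:list}
\begin{algorithmic}[1]
\STATE Find a $\frac18$-stationary point of $F$ for $\KK=\KK_k$, and compute $Z_1,\dots,Z_n$.
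\STATE Let $\rho=100/\sqrt\alpha$. Call $i$ \emph{popular} if $\norm{Z_j-Z_i}_{2,k}\le2\rho$ for at least $\frac34\alpha n$ indices $j$.
\STATE Choose a maximal set of popular points $Z_i$ with pairwise $\norm{\cdot}_{2,k}$-distances above $4\rho$.
\STATE Return these points, each truncated to its $k$ entries of largest magnitude.
\end{algorithmic}
\end{algorithm}

We prove Lemma~\ref{lem:grad} and deduce Theorem~\ref{thm:intro-list} in Appendix~\ref{apx:list}.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\eps=1-|G|/n$, $\beta=\eps+\gamma$, and $\tilde\Sigma=N^{-1/2}\Sigma_GN^{-1/2}$. By Cauchy--Schwarz, the averages of $|r_i|$ over $[n]$ and over $G$ are both at most $\gamma$. We will repeatedly use the identity
\begin{equation}\label{eq:kkt}
w_i\tau_i=1-w_i+r_i .
\end{equation}

\emph{Step 1: the inliers have small variance on the top eigenspace.}
Let $T=\lambda\tr B=\frac1n\sum_iw_i\tau_i$. By~\eqref{eq:kkt}, $T\le1+\gamma$. Apply stationarity in $N$ with $N'=N^\star$. Convexity of $g$ and $g(N^\star)=0$ give $\nabla g(N)\bullet(N^\star-N)\le-g(N)$. Hence
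\[
-\gamma\le-\lambda B\bullet(N^{-1/2}N^\star N^{-1/2})+T-g(N).
\]
Since $N^\star\succeq8\Sigma_G$, we obtain
\begin{equation}\label{eq:spread}
8\lambda\,B\bullet\tilde\Sigma+g(N)\le T+\gamma\le5/4 .
\end{equation}
In particular, $\dist(N,\KK)\le2$. Also $\sigma^2\ge1$, because $N^\star\succeq I$. Thus $v^\top Nv\le3\sigma^2$ for all $v\in V$.

\emph{Step 2: the inliers keep half of their weight.}
Let $\omega=\E_G[w_i]$ and $p=\frac1n\sum_{i\in G}w_i\ge\alpha\omega$. Let $m=\E_G[w_iY_i]/\omega$ be the weighted mean of the $Y_i$ over $G$. Then
\[
\E_G[w_i\tau_i]=\lambda\,\E_G\big[w_i(Y_i-m)^\top A(Y_i-m)\big]+\lambda\omega\,m^\top Am .
\]
The first term can only grow if we replace $m$ by $\E_G[Y_i]$ and then $w_i$ by $1$. So it is at most $\lambda A\bullet\tilde\Sigma\le\lambda B\bullet\tilde\Sigma$. Using~\eqref{eq:kkt}, \eqref{eq:spread}, and $\lambda\omega\le p/8$, we get
\begin{equation}\label{eq:loss}
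1-\omega-\gamma\le\E_G[w_i\tau_i]\le\tfrac18\big(T+\gamma+p\,m^\top Am\big).
\end{equation}
By Jensen's inequality, $p\,mm^\top\preceq Q$. Conjugating by $A^{1/2}$ and using~\eqref{eq:AB} gives $p\,m^\top Am\le1$. Therefore $1-\omega\le\frac18+\frac18\cdot\frac94<\frac12$.

\emph{Step 3: sharpening the bounds.}
Since $\sum_iw_iY_i=0$, we have $pm=-\frac1n\sum_{i\notin G}w_iY_i$. By Cauchy--Schwarz, $p^2mm^\top\preceq\eps Q$. Adding $\eps p\,mm^\top\preceq\eps Q$ gives $p(p+\eps)mm^\top\preceq2\eps Q$. By Step 2, $p+\eps=(1-\eps)\omega+\eps\ge\frac12$, so
\begin{equation}\label{eq:m}
p\,mm^\top\preceq4\eps Q,\qquad\text{and hence}\qquad p\,m^\top Am\le4\eps .
\end{equation}
By~\eqref{eq:kkt}, the points outside $G$ contribute at most $\eps+\gamma$ to $T$. With~\eqref{eq:loss}, this gives $T\le\frac18(T+\gamma+4\eps)+\eps+\gamma$, so $T\le2\beta$. Substituting into~\eqref{eq:spread} and~\eqref{eq:loss} yields
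\begin{equation}\label{eq:sharp}
B\bullet\tilde\Sigma\le3\beta/\alpha\qquad\text{and}\qquad1-\omega\le2\beta .
\end{equation}

\emph{Step 4: the error.}
Let $e=\mu_w+N^{1/2}m-\mu_G$ be the difference between the weighted and unweighted means of $G$. Then
\[
Z_i-\mu_G=N^{1/2}B(Y_i-m)-N^{1/2}(I-B)m+e .
\]
We bound the three terms in reverse order. We have $\omega e=\E_G[(w_i-\omega)(X_i-\mu_G)]$ and $\E_G(w_i-\omega)^2\le\omega(1-\omega)$. By Cauchy--Schwarz, $ee^\top\preceq\frac{1-\omega}{\omega}\Sigma_G$, so $\norm{e}_V^2\le4\beta\cdot\sigma^2/8$. By~\eqref{eq:m} and~\eqref{eq:AB}, $\norm{(I-B)m}_2^2\le4\eps/p\le8\beta/\alpha$. Finally, $ee^\top\preceq\Sigma_G$ and $B^2\preceq B$ give
\[
\E_G\norm{B(Y_i-m)}_2^2=B^2\bullet N^{-1/2}(\Sigma_G+ee^\top)N^{-1/2}\le2B\bullet\tilde\Sigma\le6\beta/\alpha .
\]
Step 1 shows that $\norm{N^{1/2}x}_V^2\le3\sigma^2\norm{x}_2^2$ for all $x$. We conclude that
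\[
\E_G\norm{Z_i-\mu_G}_V^2\le3\Big(3\sigma^2\cdot\frac{14\beta}{\alpha}+\frac{\sigma^2\beta}{2}\Big)\le\frac{128\sigma^2\beta}{\alpha}.\qedhere
\]
\end{proof}

\section{Robust Covariance Estimation and Regression}\label{sec:cov}

Fix $0<\eps\le\delta\le\delta_0$, where $\delta_0$ is a sufficiently small universal constant. Let
\[
\nu=\delta^2/\eps,\qquad\kappa_0=2+10^4\nu,\qquad q=2+\lceil4\log(d)/\eps\rceil,\qquad R=\frac1n\sum_iX_iX_i^\top .
\]
Note that $\eps\le\delta\le\nu$, and that $\eps\kappa_0=2\eps+10^4\delta^2$ is small. Stability implies $M_{w^\star}\succ0$, and hence $R\succ0$.

For $w\in\Delta_{n,\eps}$ and $t>0$, let $S=M_w+tR$. Let $\Gamma(w,t)$ be the covariance matrix of $(S^{-1/2}X_i)^{\otimes2}$ under $i\sim w$. The \emph{regularized kurtosis} is $\kappa(w,t)=\norm{\Gamma(w,t)}_{S_q}$, where the Schatten norm serves as a smooth proxy for the spectral norm. We minimize
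\begin{equation}\label{eq:f}
f(w)=\inf\{t>0:\ \kappa(w,t)\le\kappa_0\}\qquad\text{subject to }w\in\Delta_{n,\eps}.
\end{equation}
The value $f(w)$ is finite, because $\kappa(w,t)\to0$ as $t\to\infty$. We will see that $\kappa$ is monotone in $t$, so evaluating $f$ is a one-dimensional root-finding problem. Both $\kappa$ and $f$ are unchanged by invertible linear transformations of the data.

\begin{theorem}\label{thm:cov}
Let $(X_i)_{i=1}^n$ be an $\eps$-corrupted version of a set that is $(\eps,\delta)$-stable w.r.t.\ $\Sigma$. Let $w\in\Delta_{n,\eps}$.
\begin{enumerate}
\item[(i)] If $f(w)>0$, then $f$ is smooth near $w$, and $\nabla f(w)^\top(w^\star-w)\le-\frac\eps6f(w)$.
\item[(ii)] If $f(w)\le t_0:=\eps/\norm{\Sigma^{-1/2}R\Sigma^{-1/2}}_2$, then $\norm{\Sigma^{-1/2}M_w\Sigma^{-1/2}-I}_F=O(\delta)$.
\end{enumerate}
In particular, every stationary point has $f(w)=0$ and satisfies the bound in (ii).
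\end{theorem}

Gaussian samples are stable with $\delta=O(\eps\log(1/\eps))$. We verify this and deduce Theorem~\ref{thm:intro-cov} in Appendix~\ref{apx:cov}.

The next two lemmas share the following setting. We assume the hypothesis of Theorem~\ref{thm:cov}, fix $(w,t)$ with $\kappa(w,t)\le\kappa_0$, and \emph{change coordinates so that $S=I$}. We continue to write $\Sigma$ and $R$ for the transformed matrices. Then $M_w\preceq I$, and $\Var_w(P)\le\kappa_0\norm{P}_F^2$ for all symmetric $P$. Let $D=M_{w^\star}-M_w$ and $\zeta=300\delta$.

\begin{lemma}\label{lem:bias}
We have $\Sigma\preceq(1+\zeta)I$. Moreover, every symmetric $P$ with $\norm{P}_F=1$ satisfies
\begin{equation}\label{eq:bias}
\max\big\{|P\bullet(M_w-\Sigma)|,\ |P\bullet D|\big\}\le2\sqrt{\eps\,(1-|P|_\Sigma^2)_+}+\zeta .
\end{equation}
\end{lemma}

\begin{proof}
Write $w=(1-\beta)u+\beta u'$, where $u$ is a probability vector on the support of $w^\star$ and $u'$ is one on the remaining points. Then $\beta\le\eps/(1-\eps)\le2\eps$, and $u\in\Delta_{n,2\eps}$ as a weight vector on the clean set. By~\eqref{eq:mix},
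\begin{equation}\label{eq:shift}
\big(P\bullet(M_w-M_u)\big)^2\le\beta\Big(\frac{\Var_w(P)}{1-\beta}-\Var_u(P)\Big)\le2\eps\big((1+4\eps)\kappa_0-\Var_u(P)\big).
\end{equation}
Let $s=\norm{\Sigma}_2$ and $x=|P|_\Sigma\le s$. Dropping $\Var_u(P)$ in~\eqref{eq:shift} and using stability gives $\norm{M_w-\Sigma}_F\le2\sqrt{\eps\kappa_0}+\delta s$. Since $M_w\preceq I$, it follows that $s\le2$.

Stability also gives $\Var_u(P)\ge(2-\nu)x^2\ge2x^2-4\nu$. The right side of~\eqref{eq:shift} is thus at most
\[
2\eps\big(2(1-x^2)+10^4\nu+4\eps\kappa_0+4\nu\big)\le4\eps(1-x^2)_++(200\delta)^2 .
\]
Both $|P\bullet(M_u-\Sigma)|$ and $|P\bullet(M_{w^\star}-\Sigma)|$ are at most $2\delta$, which proves~\eqref{eq:bias}.

Finally, suppose $s\ge1$ and apply~\eqref{eq:bias} to $P=vv^\top$, where $v$ is a top unit eigenvector of $\Sigma$. Then $|P|_\Sigma=s$, so $s-1\le v^\top(\Sigma-M_w)v\le\zeta$.
\end{proof}

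In directions where the ridge dominates, the bound~\eqref{eq:bias} is of order $\sqrt\eps$. This can be much larger than our margin $\kappa_0-2$. The next lemma shows that the inliers have a matching deficit of variance in those directions.

\begin{lemma}\label{lem:descent}
Every symmetric $P$ with $\norm{P}_F=1$ satisfies
\[
\Var_{w^\star}(P)+(P\bullet D)^2+2\kappa_0|P^2\bullet D|\le(1-\eps)\kappa_0 .
\]
\end{lemma}

\begin{proof}
Diagonalize $P=\sum_jp_jv_jv_j^\top$, so that $\sum_jp_j^2=1$. Let $m_j=v_j^\top\Sigma v_j$, and define the deficit $b=\sum_jp_j^2(1-m_j)_+$. Since $\Sigma\preceq(1+\zeta)I$,
\[
|P|_\Sigma^2=\tr(P\Sigma P\Sigma)\le(1+\zeta)\sum_jp_j^2m_j\le(1+\zeta)(1+\zeta-b)\le1-b+3\zeta .
\]
By stability, $\Var_{w^\star}(P)\le(2+\nu)|P|_\Sigma^2\le2+\nu-2b+3\kappa_0\zeta$.

Next, apply~\eqref{eq:bias} to each $v_jv_j^\top$, and use $(1-m_j^2)_+\le2(1-m_j)_+$. Concavity of the square root gives $|P^2\bullet D|\le\sqrt{8\eps b}+\zeta$. By the AM--GM inequality,
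\[
2\kappa_0|P^2\bullet D|\le2b+4\eps\kappa_0^2+2\kappa_0\zeta .
\]
Also $(P\bullet D)^2\le8\eps+2\zeta^2$ by~\eqref{eq:bias}. When we add the three bounds, $b$ cancels and leaves
\[
2+\nu+5\kappa_0\zeta+4\eps\kappa_0^2+8\eps+2\zeta^2\le2+(3041+O(\delta))\,\nu\le2+5000\nu .
\]
Here we used $\eps\le\delta\le\nu$ and $\eps\kappa_0^2\le8\eps+O(\delta^2)\nu$. The lemma follows because $\eps\kappa_0\le5000\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $C_w$ be the covariance matrix of $X_i^{\otimes2}$ under $w$. Then
\begin{equation}\label{eq:rational}
\kappa(w,t)^q=\tr\big[\big(C_w(S^{-1}\otimes S^{-1})\big)^q\big]
\end{equation}
is a rational function of $(w,t)$. Consider a point with $\kappa>0$, in coordinates where $S=I$. Let $\gamma_a$ be the nonzero eigenvalues of $C_w$. There are at most $d^2$ of them, and their orthonormal eigenvectors $P_a$ are symmetric matrices. Differentiating~\eqref{eq:rational} along a path in $(w,t)$, with the $P_a$ held fixed, gives
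\begin{equation}\label{eq:deriv}
(\log\kappa)'=\kappa^{-q}\sum_a\gamma_a^{q-1}\Big(\Var_w(P_a)'-2\gamma_a\,P_a^2\bullet S'\Big).
\end{equation}
Since $0\prec tR\preceq I$, this implies
\begin{equation}\label{eq:dt}
-2\le\frac{\partial\log\kappa}{\partial\log t}<0 .
\end{equation}

(i) Let $t=f(w)>0$, so that $\kappa(w,t)=\kappa_0$. By~\eqref{eq:dt} and the implicit function theorem, $f$ is smooth near $w$. Move $w$ in the direction $w^\star-w$ with $t$ fixed. Then $S'=D$, and~\eqref{eq:mix} gives $\Var_w(P_a)'=\Var_{w^\star}(P_a)-\gamma_a+(P_a\bullet D)^2$. Since $\gamma_a\le\kappa_0$, Lemma~\ref{lem:descent} bounds the bracket in~\eqref{eq:deriv} by $(1-\eps)\kappa_0-\gamma_a$. H\"older's inequality gives $\sum_a\gamma_a^{q-1}\le d^{2/q}\kappa_0^{q-1}\le e^{\eps/2}\kappa_0^{q-1}$. Therefore,
\begin{equation}\label{eq:dw}
(\nabla_w\log\kappa)^\top(w^\star-w)\le(1-\eps)e^{\eps/2}-1\le-\eps/3 .
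\end{equation}
Part (i) follows from~\eqref{eq:dt} and~\eqref{eq:dw}, because $\nabla\log f=\nabla_w\log\kappa\,/\,|\partial\log\kappa/\partial\log t|$.

(ii) By monotonicity, $\kappa(w,t_0)\le\kappa_0$, so Lemma~\ref{lem:bias} applies with $t=t_0$. In its coordinates, $M_w=I-t_0R\succeq I-\eps\Sigma\succeq(1-2\eps)I$. Let $1-b$ be the smallest eigenvalue of $\Sigma$, with unit eigenvector $v$. If $b>0$, then~\eqref{eq:bias} for $P=vv^\top$ gives $b-2\eps\le\sqrt{8\eps b}+\zeta$, so $b=O(\delta)$. Thus all eigenvalues of $\Sigma$ are $1\pm O(\delta)$, and $1-|P|_\Sigma^2\le O(\delta)$ whenever $\norm{P}_F=1$. A second use of~\eqref{eq:bias} gives $\norm{M_w-\Sigma}_F=O(\sqrt{\eps\delta}+\delta)=O(\delta)$. Conjugating by $\Sigma^{-1/2}$ proves the bound, which does not depend on the choice of coordinates.
\end{proof}

\begin{remark}[Unknown mean]
For $\NN(\mu,\Sigma)$, apply Theorem~\ref{thm:intro-cov} to the differences of randomly paired samples, scaled by $1/\sqrt2$. After whitening by the estimate, the inlier covariance is within $O(\eps\log(1/\eps))$ of $I$, so~\cite[Theorem~D.1]{CDG22} applies to the mean. Two stationary points therefore suffice to learn any nondegenerate Gaussian to total variation distance $O(\eps\log(1/\eps))$.
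\end{remark}

\appendix

\section{Omitted Proofs in Section~\ref{sec:list}}\label{apx:list}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
The map $Q\mapsto\tr\phi(Q)$ is continuously differentiable with gradient $\phi'(Q)$. Since $\sum_iw_i(X_i-\mu_w)=0$, we have $\partial\Sigma_w/\partial w_i=\frac1n(X_i-\mu_w)(X_i-\mu_w)^\top$. This gives the formula for $r_i$.

Let $U=N^{-1/2}\Sigma_w^{1/2}$. Then $Q=UU^\top$ has the same eigenvalues as $U^\top U=\Sigma_w^{1/2}N^{-1}\Sigma_w^{1/2}$. When $N$ moves in direction $H$, the derivative of $\tr\phi(U^\top U)$ is $-\big(U\phi'(U^\top U)U^\top\big)\bullet\big(N^{-1/2}HN^{-1/2}\big)$. The singular value decomposition of $U$ shows that $U\phi'(U^\top U)U^\top=B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-list}]
Let $G$ index the $\alpha n\ge Ck^2\log d$ inliers. A product of two subgaussian variables is subexponential. By Bernstein's inequality and a union bound, with probability at least $0.99$, all entries of $\mu_G-\mu$ and of $\E_G[(X_i-\mu)(X_i-\mu)^\top]-\Sigma$ are at most $1/(2k)$ in magnitude. Then $\norm{\mu_G-\mu}_{2,k}\le1$, and all entries of $\Sigma_G-\Sigma$ are at most $1/k$ in magnitude. The matrix $N^\star=9I+8(\Sigma_G-\Sigma)$ thus lies in $\KK_k$, and $N^\star\succeq I+8\Sigma_G$. So $G$ is $(\alpha,\KK_k)$-stable.

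Theorem~\ref{thm:list} with $\sigma^2\le17$ gives $\E_G\norm{Z_i-\mu_G}_{2,k}^2\le128\cdot17\cdot\frac98/\alpha\le\rho^2/4$. By Markov's inequality, at least $\frac34\alpha n$ of the $Z_i$ are within $\rho$ of $\mu_G$, and all of these are popular. By maximality, some chosen point is within $5\rho$ of $\mu_G$. The balls of radius $2\rho$ around the chosen points are disjoint, and each contains at least $\frac34\alpha n$ points. Hence at most $4/(3\alpha)$ points are chosen.

By~\cite[Lemma~3.2]{CDG22}, if $\mu$ is $k$-sparse, then truncating any $z$ to its $k$ largest entries gives a vector within $\ell_2$-distance $\sqrt5\norm{z-\mu}_{2,k}$ of $\mu$. So the error is at most $\sqrt5(5\rho+1)$. The iteration bound follows from Theorem~\ref{thm:opt-list}, since $\diam(\KK_k)\le16d/k$.
\end{proof}

\begin{remark}[Optimality]\label{rem:optimal}
The standard lower bound (cf.~\cite{DKS18}) persists under our assumptions. Let $\alpha\le1/4$ and $k\ge1/\alpha$. Take $\lfloor d/k\rfloor$ disjointly supported unit vectors $v_j$, each with $k$ equal entries. Let $X=(4\alpha)^{-1/2}\sum_j\xi_jv_j$, where the $\xi_j$ are independent, equal $\pm1$ with probability $2\alpha$ each, and are $0$ otherwise. The law of $X$ given $\xi_j=1$ has bounded coordinates, covariance at most $I$, and mean $(4\alpha)^{-1/2}v_j$. With high probability, $n\gg\log(d)/\alpha$ draws of $X$ form an $\alpha$-pure sample from each of these laws. So a list with error below $\frac13\alpha^{-1/2}$ needs $\Omega(d/k)$ entries.
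\end{remark}

\section{Omitted Proofs in Section~\ref{sec:cov}}\label{apx:cov}

The following lemma is standard (cf.~\cite{DKK16}). We include a proof for the form of stability that we use.

\begin{lemma}\label{lem:gauss}
With probability at least $0.99$, a set of $n=\tilde\Omega(d^2/\eps^2)$ samples from $\NN(0,\Sigma)$ is $(\eps,O(\eps\log(1/\eps)))$-stable w.r.t.\ $\Sigma$.
\end{lemma}

\begin{proof}
We may assume $\Sigma=I$. The vectors $\xi_i=X_iX_i^\top-I$, in the space of symmetric matrices, have mean zero and covariance twice the identity. Also $\E\norm{\xi_i}_F^2\le2d^2$. For symmetric $P$ with $\norm{P}_F=1$, let $p_i=P\bullet\xi_i$. These variables are $O(1)$-subexponential, so $\E\min(p_i^2,L^2)\ge2-\eps$ for some $L=O(\log(1/\eps))$. With probability at least $0.99$, the following hold for all such $P$:
\[
\Big|\frac1n\sum_ip_i\Big|\le\eps,\qquad\Big|\frac1n\sum_ip_i^2-2\Big|\le\eps,\qquad\frac1n\sum_i\min(p_i^2,L^2)\ge2-2\eps .
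\]
By Markov's inequality, it suffices to bound the three expected uniform deviations. The first is $O(d/\sqrt n)$ by a second moment computation. The second is $O(\sqrt\upsilon+\upsilon)$, where $\upsilon=\E\max_i\norm{\xi_i}_F^2\cdot\log(2d)/n=O((d+\log n)^2\log(2d)/n)$, by Rudelson's inequality~\cite[Theorem~5.48]{Ver12}. The third is $O(Ld/\sqrt n)$ by symmetrization and contraction.

It follows that $\frac1n\sum_i(p_i^2-L^2)_+\le3\eps$. Given $u\in\Delta_{n,2\eps}$, the numbers $e_i=\frac1n-(1-2\eps)u_i$ lie in $[0,\frac1n]$ and sum to $2\eps$. Hence $\sum_ie_ip_i^2\le2\eps L^2+3\eps$, and $|\sum_ie_ip_i|=O(\eps L)$ by Cauchy--Schwarz. Therefore $\sum_iu_ip_i=O(\eps L)$ and $\sum_iu_ip_i^2=2\pm O(\eps L^2)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-cov}]
The covariance bound follows from Theorem~\ref{thm:cov} and Lemma~\ref{lem:gauss}. The iteration bound follows from Theorem~\ref{thm:opt-cov}.

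For regression, let $\Sigma$ be the covariance of $(x,y)$, and let $\delta'=\norm{\Sigma^{-1/2}M_w\Sigma^{-1/2}-I}_2$. Set $a=(\hat\theta-\theta,0)$ and $b=(-\theta,1)$. Then $a^\top\Sigma b=0$ and $b^\top\Sigma b=\sigma^2$. The normal equations give $a^\top M_w(b-a)=0$. Thus
\[
(1-\delta')\,a^\top\Sigma a\le a^\top M_wa=a^\top(M_w-\Sigma)b\le\delta'\sigma\sqrt{a^\top\Sigma a},
\]
and so $\norm{\Sigma_x^{1/2}(\hat\theta-\theta)}_2=\sqrt{a^\top\Sigma a}\le\delta'\sigma/(1-\delta')$.
\end{proof}

\section{Algorithmic Results: Finding Stationary Points}\label{apx:opt}

We count iterations in exact arithmetic, and we have not optimized the polynomial factors.

\subsection{List-Decodable Mean Estimation}

Start from any $N\in\KK$ with $N\succeq I$, and from $w_i=1/(1+\norm{\hat\Sigma}_2)$ for all $i$. Then $Q\preceq I$, so $F\le\Lambda$. In each iteration, take whichever of the following two gradient steps decreases $F$ more:
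\[
w_i\leftarrow w_i(1-\eta r_i)\ \text{ for all $i$, with }\eta=\frac1{2+4\lambda n};\qquad\text{or}\qquad N\leftarrow\Pi\big(N-\tfrac13\nabla_NF\big).
\]
Here $\Pi$ is the projection onto $\{N\succeq I\}$, which raises all eigenvalues below $1$ to $1$. Let $\varrho=\diam(\KK)+\sqrt{2\Lambda}$. Stop when neither step would decrease $F$ by $\gamma^2/\max(5n,6\varrho^2)$.

\begin{theorem}\label{thm:opt-list}
For $0<\gamma\le1$, this method stops at a $\gamma$-stationary point after $O((n+\diam(\KK)^2+\Lambda)\Lambda/\gamma^2)$ iterations.
\end{theorem}

\begin{proof}
The iteration bound holds because $F\ge0$. It remains to show that the method does not stop at a point that is not $\gamma$-stationary.

Let $\chi(s)=\phi(1/s)$. We claim that both $\psi=\phi$ and $\psi=\chi$ satisfy
\begin{equation}\label{eq:scalar}
\psi(t)\le\psi(s)+\psi'(s)(t-s)+\frac ts+\frac st-2\qquad\text{for all }s,t>0 .
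\end{equation}
For $\chi$, the function $\chi(s)+\log s$ is concave. So the remainder is at most $\frac ts-\log\frac ts-1\le\frac ts+\frac st-2$. For $\phi$, note that $\phi(t)=\min_{0<c\le1}(\frac ct-\log\frac ct-1)$. Choosing $c=\min(s,1)$ gives
\[
\phi(t)-\phi(s)\le c\Big(\frac1t-\frac1s\Big)+\frac{t-s}s=\phi'(s)(t-s)+\frac cs\cdot\frac{(t-s)^2}{st},
\]
which proves the claim. Let $H,H'\succ0$ have orthonormal eigenvectors $e_j$ and $e_l'$. Apply~\eqref{eq:scalar} to each pair of eigenvalues, multiply by $(e_j^\top e_l')^2$, and sum. This gives
\begin{equation}\label{eq:klein}
\tr\psi(H')\le\tr\psi(H)+\psi'(H)\bullet(H'-H)+\tr(H^{-1}H'+H'^{-1}H-2I).
\end{equation}
Below we treat $\Sigma_w$ as invertible. The general case follows by adding a multiple of $I$ to it and letting this multiple tend to zero.

\emph{The $w$-step.} Let $h=-\eta r$ and $w_i'=w_i(1+h_i)$. Since $\frac{w_i}nY_iY_i^\top\preceq Q$, \eqref{eq:AB} gives $w_i\tau_i\le\lambda n$. Hence $w_i-1\le r_i\le\lambda n$, which implies $|h_i|\le\frac12$ and $0<w_i'\le1$.

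Keeping the old center $\mu_w$ can only increase the spectral term, so it suffices to bound $\tr\phi(Q')$ for $Q'=\frac1n\sum_iw_i'Y_iY_i^\top$. We have $Q'=Q^{1/2}(I+E)Q^{1/2}$ with $E=U\diag(h)U^\top$, where $U$ has columns $\sqrt{w_i/n}\,Q^{-1/2}Y_i$ and $\norm{U}_2\le1$. The last term of~\eqref{eq:klein} equals $\tr(E^2(I+E)^{-1})\le2\norm{h}_2^2$. Using $-\log(1+h_i)\le-h_i+h_i^2$, we get
\[
F(w',N)-F(w,N)\le\frac{r^\top h}n+\Big(\frac1n+2\lambda\Big)\norm{h}_2^2=-\frac\eta{2n}\norm{r}_2^2 .
\]
If the first condition of Definition~\ref{def:approx} fails, the decrease is at least $\eta\alpha\gamma^2/2\ge\gamma^2/(5n)$.

\emph{The $N$-step.} We have $\tr\phi(Q)=\tr\chi(\Sigma_w^{-1/2}N\Sigma_w^{-1/2})$. For $N,N'\succeq I$, the last term of~\eqref{eq:klein} becomes $\tr(N^{-1}(N'-N)N'^{-1}(N'-N))\le\norm{N'-N}_F^2$. Together with the smoothness of $g$, this gives
\[
F(w,N')\le F(w,N)+\nabla_NF\bullet(N'-N)+\tfrac32\norm{N'-N}_F^2 .
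\]
The $N$-step minimizes the right side over $N'\succeq I$. Suppose that some $N''$ violates the second condition of Definition~\ref{def:approx}. Since $g(N)\le F\le\Lambda$, we have $\norm{N''-N}_F\le\varrho$. Taking $N'=N+\frac\gamma{3\varrho^2}(N''-N)$ shows that the decrease is at least $\gamma^2/(6\varrho^2)$.
\end{proof}

\subsection{Covariance Estimation}

We use projected gradient descent with a diagonal preconditioner, starting from uniform weights and stopping if $f=0$. At a point $w$ with $t=f(w)>0$ and $S=M_w+tR$, define
\[
L_i=(1+X_i^\top S^{-1}X_i)^2,\qquad\norm{h}_w^2=n\sum_iL_i^2h_i^2,\qquad J(u)=\Big(\frac{\kappa(u,t)}{\kappa_0}\Big)^q,\qquad\rho=\frac1{6q\sqrt d}.
\]
The vector $\nabla J(w)$ is a positive multiple of $\nabla f(w)$. The next iterate is $w+h$, where $h$ minimizes
\begin{equation}\label{eq:model}
\nabla J(w)^\top h+6\norm{h}_w^2/\rho^2\qquad\text{subject to }w+h\in\Delta_{n,\eps}.
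\end{equation}

\begin{theorem}\label{thm:opt-cov}
In the setting of Theorem~\ref{thm:cov}, the iterates satisfy $f(w)\le t_0$ after $\mathrm{poly}(n,d,1/\eps)\cdot\log(2+n/t_0)$ steps.
\end{theorem}

\begin{proof}
Since $X_i^\top R^{-1}X_i\le n$, we have $\kappa(w,t)\le\tr\Gamma(w,t)\le n^2/t^2$. So $f\le n$ everywhere, and it suffices to show that each step multiplies $f$ by at most $1-1/\mathrm{poly}(n,d,1/\eps)$. Use coordinates with $S=I$.

Let $h$ satisfy $\sum_ih_i=0$ and $\norm{h}_w=1$, so that $\sum_iL_i|h_i|\le1$. For complex $z$ with $|z|\le\rho$, define $J(w+zh)$ by~\eqref{eq:rational}. The matrix $S$ changes by at most $|z|$ in spectral norm. Since $\norm{M_w}_F\le\sqrt d$, the matrix $C_w$ changes by at most $|z|+2\sqrt d|z|+|z|^2\le4\sqrt d|z|$ in trace norm. Using $|\tr H^q|\le\norm{H}_{S_q}^q$ and $\kappa_0\ge2$, we get
\[
|J(w+zh)|\le\Big(\frac{1+2\sqrt d|z|}{(1-|z|)^2}\Big)^q\le e^{6q\sqrt d|z|}\le e .
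\]
By Cauchy's estimates, every $h$ with $\sum_ih_i=0$ satisfies $|\nabla J(w)^\top h|\le e\norm{h}_w/\rho$. They also show that $J(w+h)-1$ is at most~\eqref{eq:model} whenever $\norm{h}_w\le\rho/2$. The minimizer of~\eqref{eq:model} has nonpositive value, so it satisfies $\norm{h}_w\le e\rho/6<\rho/2$.

For any probability vector $u$, we have $\sum_iu_i\norm{X_i}_2^4=\Var_u(I)+(\tr M_u)^2$. This is $O(\kappa_0d^2)$ for $u=w$. The same bound holds for $u=w^\star$, by stability and Lemma~\ref{lem:bias}. Hence $\norm{w^\star-w}_w\le W$ for some $1\le W=O(\sqrt n\,d^2/\eps)$.

Let $s=q\eps\rho^2/(36W^2)\le1$. By~\eqref{eq:dw}, the value of~\eqref{eq:model} at $s(w^\star-w)$ is at most $-sq\eps/3+6s^2W^2/\rho^2=-sq\eps/6$. The next iterate $w^+$ therefore has $\kappa(w^+,t)\le\kappa_0e^{-s\eps/6}$. By~\eqref{eq:dt}, $f(w^+)\le e^{-s\eps/12}f(w)$.
\end{proof}

\section{Structural Results for Hypercontractive Distributions}\label{apx:hyper}

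The ridge construction works with moments of any order and with any system of certificates that includes sums of squares. Fix $\ell\ge2$. Let $\CC$ be a convex cone of nonnegative forms of degree $2\ell$ in $v\in\R^d$ that contains all sums of squares. Write $a\le_\CC b$ if $b-a\in\CC$, and let $m_w(v)=\sum_iw_i(v^\top X_i)^{2\ell}$. For fixed $K\ge1$ and $R\succ0$, define
\[
f_\CC(w)=\inf\big\{t>0:\ m_w(v)\le_\CC\big(2K\,v^\top(M_w+tR)v\big)^\ell\big\}.
\]
If $\CC$ is the cone of sums of squares, then testing a given $t$ is a semidefinite program, and the hypothesis below says that the inliers are certifiably hypercontractive.

\begin{theorem}\label{thm:hyper}
Let $\Sigma=M_{w^\star}$, and suppose that $m_{w^\star}(v)\le_\CC(K\,v^\top\Sigma v)^\ell$. Suppose also that $\delta:=K\eps^{1-1/\ell}\le1/(16\ell)$. Then, for all $w\in\Delta_{n,\eps}$ and $\eta\in[0,1]$,
\[
f_\CC\big((1-\eta)w+\eta w^\star\big)\le\Big(1-\frac\eta{4\ell}\Big)f_\CC(w).
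\]
Thus $w^\star-w$ is a descent direction wherever $f_\CC(w)>0$. If $f_\CC(w)=0$, then $(1-2\delta)\Sigma\preceq M_w\preceq(1-4\delta)^{-1}\Sigma$.
\end{theorem}

\begin{proof}
If $0\preceq H\preceq H'$, then $(v^\top H'v)^\ell-(v^\top Hv)^\ell$ is a sum of products of PSD quadratic forms, and hence a sum of squares. We use this monotonicity throughout. In particular, every $t>f_\CC(w)$ is feasible in the definition of $f_\CC(w)$. Fix such a $t$, and let $S=M_w+tR$.

The vectors $(w-w^\star)_+\le w$ and $(w^\star-w)_+\le w^\star$ each have total mass at most $2\eps$. Applying H\"older's inequality to each of them gives
\begin{equation}\label{eq:holder}
M_w-\Sigma\preceq4\delta S\qquad\text{and}\qquad\Sigma-M_w\preceq2\delta\Sigma .
\end{equation}
If $f_\CC(w)=0$, letting $t\to0$ proves the last claim.

Let $u=(1-\eta)w+\eta w^\star$ and $t'=(1-\frac\eta{4\ell})t$. By~\eqref{eq:holder}, $\Sigma\preceq S/(1-2\delta)$, so
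\[
m_u(v)\le_\CC\big(1-\eta+\eta(2-4\delta)^{-\ell}\big)(2K\,v^\top Sv)^\ell\le_\CC\big(1-\tfrac\eta2\big)(2K\,v^\top Sv)^\ell .
\]
Again by~\eqref{eq:holder}, $M_u+t'R\succeq(1-4\delta\eta-\frac\eta{4\ell})S\succeq(1-\frac\eta{2\ell})S$. Since $(1-\frac\eta{2\ell})^\ell\ge1-\frac\eta2$, the value $t'$ is feasible for $u$. Letting $t$ decrease to $f_\CC(w)$ completes the proof.
\end{proof}

\end{document}
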